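# Ensemble scale-ratio tests for the one-sided Lévy distribution: sharp bounds on the number of quantile splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pączek, Jelito, Pitera and Wyłomańska test fit to the one-sided Lévy distribution with ratios of scale estimators, and gain power by averaging several estimators. We determine how far this can be taken. Consider ratios of linear combinations, with non-random weights, of $k$ quantile conditional means and the maximum likelihood and covariance estimators. Take any family of smooth, compactly supported deformations of the Lévy law, of finite dimension at least two. No such ratio detects all deformations in the family of size $o(\max\{n^{-1/2},n^{-1/4}/k\})$. This rate is attained once $k$ exceeds a constant depending on the family. Non-trivial local power in every direction is possible if and only if $k$ is at least of order $n^{1/4}$. We construct an explicit test with this property and derive its limit law. If the location is unknown and the benchmark is the location-scale likelihood estimator, no number of conditional means suffices. Adding quantile conditional variances removes both obstacles, with any number of splits that tends to infinity.

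## 1. Introduction

The one-sided Lévy distribution is the positive stable law of index $1/2$. Its mean is infinite, so tests of fit cannot rely on ordinary moments. Dedicated tests use jackknife empirical likelihood [3], characterisations [13], or the ratio of a covariance-based scale estimator to the maximum likelihood estimator [12].

Pączek, Jelito, Pitera and Wyłomańska [15] added scale estimators built from quantile conditional means (QCM) and variances (QCV). Their ensemble statistic averages a QCM estimator with the covariance estimator, and divides by the maximum likelihood estimator. They motivate it by the higher correlation between numerator and denominator. They also note that the quantile splits can be adjusted, and leave a systematic study of location invariant tests open. This raises the question of what can be achieved with more splits and the best possible weights.

We answer this question for ensembles of $k$ conditional means. As $k\to\infty$, the best squared correlation with the maximum likelihood estimator is $1-(5\sqrt5\pi^2/18+o(1))k^{-4}$. The small remaining error acts as noise in the ratio, and hides a quadratic term that responds to every departure from the Lévy family. Our main result is that this noise cannot be avoided, even with signed weights, splits depending on $n$, and the covariance estimator. It gives the exact detection rate $\max\{n^{-1/2},n^{-1/4}/k\}$ over smooth deformation families of dimension at least two, for $k$ above a constant. We then show that conditional variances behave differently from conditional means.

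Several earlier results are close to ours. Comparing a linear combination of order statistics with an efficient scale estimator is the idea of Shapiro and Wilk [16]. The chi-square series in our limit law is of the kind found for weighted correlation tests of gamma scale families by de Wet [7] and Csörgő and Szabó [6]. McLaren and Lockhart [14] showed that certain correlation tests have zero asymptotic efficiency. Those papers study prescribed weights, whereas our lower bounds hold for all weights. Janssen [11] showed that any test has appreciable local power in only finitely many directions, which still allows some power in every direction. For a recent example of a specific signed statistic with blind alternatives, see [2]. To our knowledge, neither the rate above nor the threshold $n^{1/4}$ has appeared before.

Section 2 fixes the notation. Section 3 constructs the ensemble and gives the limit law of its ratio statistic. Section 4 contains the lower bound and its converse, Section 5 treats unknown location, and Section 6 concludes. All proofs are in the Appendix.

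## 2. Preliminaries

The law $Lv(c)$, $c>0$, has distribution function $2-2\Phi(\sqrt{c/x})$ for $x>0$. Its shift by $\mu$ is $Lv(\mu,c)$. Unless stated otherwise, probabilities refer to $P=Lv(1)$, with distribution function $F$, quantile function $Q$ and density
$$f(x)=(2\pi)^{-1/2}x^{-3/2}e^{-1/(2x)}.$$
We write $y=1/x$ and $Y=1/X$, so that $Y\sim\chi^2_1$. The level $\alpha\in(0,1)$ is fixed.

Let $X_1,\dots,X_n$ be i.i.d. For a split $0\le a<b<1$, let $\hat\mu(a,b)$ and $\hat\sigma(a,b)$ be the mean and standard deviation of the empirical distribution of $X_{([na]+1)},\dots,X_{([nb])}$. Dividing them by their population values under $P$ gives the scale estimators $\hat c_{\rm QCM}(a,b)$ and $\hat c_{\rm QCV}(a,b)$ of [15]. With bars denoting sample means, the other two estimators are
$$\hat c_{\rm MLE}=1/\overline Y,\qquad \hat c_{\rm COV}=2\big/\big(\overline{Y\log Y}-\overline Y\cdot\overline{\log Y}\big).$$

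An *ensemble with $k$ splits* is a statistic
$$\beta_1\hat c_{\rm MLE}+\beta_2\hat c_{\rm COV}+\sum_{j=1}^k\lambda_j\,\hat c_{\rm QCM}(a_j,b_j).\tag{1}$$
The weights are arbitrary real numbers. Weights and splits are non-random, but may depend on $n$.

An *ensemble test with $k$ splits* accepts exactly when two given statistics of the form (1) are both non-negative. This includes every test that accepts when $l\le\hat c/\hat c'\le u$, where $\hat c$ and $\hat c'>0$ are ensembles with $k$ splits in total. In particular, it includes the tests $V_n$, $O_n$ and $T_n$ in [15], which use the ratios
$$\frac{\hat c_{\rm COV}}{\hat c_{\rm MLE}},\qquad\frac{\hat c_{\rm QCM}(a_1,b_1)}{\hat c_{\rm QCM}(a_2,b_2)},\qquad\frac{\hat c_{\rm COV}+\hat c_{\rm QCM}(a,b)}{2\hat c_{\rm MLE}}.$$

A sequence $P_n$ is a *local alternative with score* $g\in L^2(P)$ if $\sqrt n(\sqrt{dP_n}-\sqrt{dP})\to\frac12g\sqrt{dP}$ in $L^2$. The scale and location scores are $(1-y)/2$ and $(3y-y^2)/2$.

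A sequence of level $\alpha$ tests is *locally omnibus* if the lower limit of its power exceeds $\alpha$ under every local alternative whose score is not a multiple of the scale score. For the null family $Lv(\mu,c)$, we exclude the span of both scores instead.

## 3. Ensemble scale-ratio test statistics

### 3.1. The best ensemble of conditional means

For large $k$, take as cut points the following quantiles of $Lv(1/5)$:
$$\xi_j=Q(j/k)/5,\qquad k^{1/10}\le j\le k-1.$$
Put $\chi(x)=\frac{5\pi}{3}e^{1/(5x)}$. Let $s_k$ interpolate $1/x-k^{-2}\chi(x)$ linearly between the cut points. Continue it linearly to the left of the first one, and as a constant to the right of the last one. Then
$$s_k(x)=\text{const}+\sum_j\omega_j(\xi_j-x)_+,$$
where $\omega_j$ is the jump of the slope at $\xi_j$. These jumps are non-negative for large $k$. Define
$$L_{n,k}=\sum_j\omega_j\sum_{i\le[nF(\xi_j)]}X_{(i)},\qquad R_{n,k}=\frac{L_{n,k}/n}{\hat c_{\rm MLE}}.\tag{2}$$
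Up to a constant factor, $L_{n,k}$ is a convex combination of the estimators $\hat c_{\rm QCM}(0,F(\xi_j))$, with empty splits omitted.

**Proposition 1.** *Let $\tau_k^2$ be the infimum of the asymptotic variance of $\sqrt n(\hat c/c-1)$ over all $\hat c=\sum_{j\le k}\lambda_j\hat c_{\rm QCM}(a_j,b_j)$ with fixed splits and real weights summing to one. As $k\to\infty$,*
$$\tau_k^2=2+\frac{C_*+o(1)}{k^4},\qquad C_*=\frac{5\sqrt5\,\pi^2}{9}.$$
*The ensemble in (2), normalised to be consistent, attains this expansion.*

The squared asymptotic correlation of such an estimator with $\hat c_{\rm MLE}$ is $2$ divided by its asymptotic variance. Proposition 1 therefore gives the limit of the correlation criterion used in [15]. Efficient linear combinations of order statistics go back to [5]. Our proof adapts the classical calculation for optimal spacings and free spline knots [8, 1].

### 3.2. Asymptotic distribution of the ratio

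We reject when $R_{n,k}$ exceeds its null $(1-\alpha)$-quantile, which does not depend on $c$. Let
$$p_j(x)=He_{2j}(x^{-1/2})/\sqrt{(2j)!},$$
where $He_m$ are the probabilists' Hermite polynomials. The functions $p_j$, $j\ge0$, form an orthonormal basis of $L^2(P)$, and $p_1$ is proportional to the scale score.

**Proposition 2.** *Let $k_n\to\infty$ and $k_n\le\sqrt n$.*

*(a) The test based on $R_{n,k_n}$ is consistent against every distribution on $(0,\infty)$ outside the family $Lv(c)$.*

*(b) Suppose that $k_n/n^{1/4}\to\lambda\in(0,\infty]$. There are constants $m_n$ such that, under a local alternative with score $g$,*
$$nR_{n,k_n}-m_n\ \overset d\to\ \sum_{j\ge2}\frac2j\big((Z_j+g_j)^2-1\big)+\frac{\sqrt{C_*}}{\lambda^2}Z_0.\tag{3}$$
*Here $g_j=E[gp_j]$ and the $Z_j$ are independent standard normal variables. In particular, the test is locally omnibus.*

## 4. Test power

The noise term in (3) grows as $\lambda$ decreases. We now show that every ensemble test has this defect.

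Let $\mathcal V\subset C_c^\infty(0,\infty)$ be a linear space of finite dimension $d\ge2$, with any norm. For $v\in\mathcal V$ and small $\delta>0$, let $P_{\delta v}$ be the law of $X+\delta v(X)$. For a test $\varphi$, write
$$\pi(\varphi,\delta)=\inf_{v\in\mathcal V,\ \|v\|=1}E_{P_{\delta v}}\varphi$$
for its lowest power against deformations of size $\delta$.

**Theorem 3.** *Let $k_n\ge1$ and $\rho_n=\max\{n^{-1/2},\,n^{-1/4}/k_n\}$.*

*(a) If $\delta_n/\rho_n\to0$, then every sequence of ensemble tests $\varphi_n$ with $k_n$ splits satisfies*
$$\limsup_n\big(\pi(\varphi_n,\delta_n)-E_P\varphi_n\big)\le0.$$

*(b) There is $k_0=k_0(\mathcal V)$ with the following property. If $k_n\ge k_0$, there are level $\alpha$ ensemble tests $\varphi_n$ with $k_n$ splits such that $\pi(\varphi_n,\delta_n)\to1$ whenever $\delta_n\to0$ and $\delta_n/\rho_n\to\infty$.*

Thus the sample size needed against deformations of size $\delta$ is of order $\max\{\delta^{-2},(k\delta)^{-4}\}$. However their splits are tuned, $O_n$ and $T_n$ need at least order $\delta^{-4}$ observations, already in a two-parameter family.

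**Corollary 4.** *A locally omnibus sequence of level $\alpha$ ensemble tests with $k_n$ splits exists if and only if $\liminf_n k_n/n^{1/4}>0$.*

## 5. Location invariant tests

When the location is unknown, the natural benchmark is the likelihood estimator $\tilde c$ of the scale in the family $Lv(\mu,c)$. We only use that it is symmetric in the observations and satisfies, under $P$,
$$n(\tilde c-1)=\sum_i\tilde\psi(X_i)+O_P(1),\qquad\tilde\psi(x)=\tfrac14(7-10y+y^2).\tag{4}$$

Every $\sqrt n$-consistent solution of the likelihood equations satisfies (4). Indeed, the information matrix has entries $I_{\mu\mu}=21/2$, $I_{\mu c}=3/2$ and $I_{cc}=1/2$, which give $\tilde\psi$. With probability tending to one, $\min_iX_i\ge1/(3\log n)$. The third derivatives of the log-density are then bounded by a polynomial in $Y_i$ on an $n^{-1/3}$-neighbourhood of $(0,1)$, so the usual Taylor expansion applies.

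**Theorem 5.** *Let $\tilde c$ be symmetric and satisfy (4). Let $\varphi_n$ accept exactly when two statistics of the form $\beta\tilde c+\sum_iw_iX_{(i)}$ are both non-negative, with arbitrary non-random coefficients. If $\delta_n=O(n^{-1/2})$, then*
$$\limsup_n\big(\pi(\varphi_n,\delta_n)-E_P\varphi_n\big)\le0.$$
*No such sequence of tests is locally omnibus for $Lv(\mu,c)$, whatever the number of splits.*

Conditional variances avoid both lower bounds, because they satisfy an exact quadratic identity. Let $I=(a,b)$ have left and right halves $I'$ and $I''$. Let $p$ be the fraction of the order statistics in $I$ that belong to $I'$, and put
$$\hat u_I=\Big(\sqrt p\,\hat\sigma(I'),\ \sqrt{1-p}\,\hat\sigma(I''),\ \sqrt{p(1-p)}\,\big(\hat\mu(I'')-\hat\mu(I')\big)\Big).$$
The law of total variance gives $|\hat u_I|=\hat\sigma(I)$. Let $u_I$ be the population value of $\hat u_I$ under $P$, with $p=1/2$. Then
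$$H_I=\hat\sigma(I)-\langle\hat u_I,u_I\rangle/|u_I|\ \ge\ 0.$$
This is a shift invariant linear combination of three QCV and two QCM estimators. We set $H_I=0$ if either half contains no order statistic. Let $I_1,I_2,\dots$ list the intervals with rational endpoints in $(0,1)$.

**Theorem 6.** *There are constants $\varepsilon_j>0$ with the following property. For any integers $m_n\to\infty$, the statistic*
$$C_n^*=\frac{n\sum_{j\le m_n}\varepsilon_jH_{I_j}}{\hat c_{\rm QCV}(I_1)}$$
*uses at most $3m_n$ splits and is location and scale invariant. The test that rejects above its null $(1-\alpha)$-quantile is locally omnibus for $Lv(\mu,c)$. It is also consistent against every non-degenerate distribution on $\mathbb R$ outside that family.*

Here a positive number divided by zero is read as $+\infty$.

## 6. Conclusions

Enlarging the ensemble of [15] does lead to a locally omnibus test. With conditional means and the two benchmark estimators, this takes order $n^{1/4}$ splits, and Theorem 3 gives the exact loss in rate with fewer. With the location-scale likelihood estimator as the benchmark, it is impossible. The QCV estimator has the largest standard error in the comparison made in [15], yet adding it removes both restrictions.

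These results are asymptotic, and we make no claim about power at a given small sample size. The lower bounds concern linear ensembles with non-random weights and splits. They do not cover data-driven choices.

## Appendix

Throughout, $C$ denotes a positive constant that may change, and "w.h.p." means with probability tending to one. We write $\mathbb G_nh=n^{-1/2}\sum_i(h(X_i)-Eh)$. For contiguity, Le Cam's third lemma, and the empirical and quantile process limits, see [17].

The hazard rate of $\chi_1^2$ is at least $1/2$. Together with the formula for $f$, this gives
$$\frac Ff\le2x^2,\qquad\frac{1-F}f\le Cx\ \ (x\ge1),\qquad|(\log Q)'(t)|+|(\log f\circ Q)'(t)|\le\frac C{t(1-t)}.\tag{5}$$

### A.1. The interpolating function

Let $e_k=y-s_k$, and let $\omega$ be the measure with mass $\omega_j$ at $\xi_j$.

**Lemma 7.** *There is $k_*$ such that the following hold for $k\ge k_*$.*

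*(i) The measure $\omega$ is non-negative, $\omega[x,\infty)\le Cx^{-2}$, and $\omega\{\xi:m\le1/\xi<m+1\}\le Cm$ for $m\ge1$. As $k\to\infty$, it converges vaguely to $2x^{-3}dx$.*

*(ii) The functions $k^2e_k$ are dominated by a fixed element of $L^2(P)$. As $k\to\infty$, they converge weakly to zero and $E(k^2e_k)^2\to C_*$.*

*Proof.* Let $G$ be the distribution function of $Lv(1/5)$. Then
$$C^{-1}(1+y)^{-1/2}e^{-y/10}\le G(x)\le e^{-y/10},\qquad\chi(x)=\frac1{6x^3G'(x)^2}.$$
To the right of the first cut point, $e^{y/5}\le k^{9/5}$. Hence the first two derivatives of $y-k^{-2}\chi$ are $-y^2(1+o(1))$ and $2y^3(1+o(1))$, uniformly there.

Between neighbouring cut points, $G$ and $1-G$ change by a factor of at most two. By (5), $x$ and $G'$ change by bounded factors, and $y$ changes by a bounded amount. These facts give (i).

The interpolation error formula gives, uniformly on compact sets,
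$$k^2e_k(x)=\chi(x)\big(1-6t(1-t)\big)+o(1),\tag{6}$$
where $t$ is the fractional part of $kG(x)$. It also gives $k^2|e_k|\le C\chi$ between cut points.

The last cut point is of order $k^2$, so $k^2|e_k|\le C$ to its right. To the left of the first cut point, $|e_k|\le Cy$ and $G\le2k^{-9/10}$. Therefore, everywhere,
$$k^2|e_k|\le C(1+y)^3e^{2y/9}\in L^2(P).$$

On $[0,1]$, the polynomial $1-6t(1-t)$ has mean $0$ and mean square $1/5$. Thus (6) gives weak convergence to zero, and
$$E(k^2e_k)^2\to\tfrac15E\chi^2=\tfrac{5\pi^2}9Ee^{2Y/5}=C_*.\qquad\square$$

Integration by parts gives $E[Xh'(X)]=E[h(X)(1-Y)/2]$ for bounded Lipschitz $h$. Consequently,
$$\gamma_k:=-E[Xs_k'(X)]=1+E[e_k(1-Y)/2]=1+o(k^{-2}).\tag{7}$$

### A.2. Expansion of the ensemble

For $\xi>0$, put $b=F(\xi)$, $m=[nb]$ and $N(\xi)=\#\{i:X_i\le\xi\}$. We have
$$\sum_{i\le m}X_{(i)}=m\xi-\sum_i(\xi-X_i)_++J(\xi),\qquad J(\xi)=\max_x\int_\xi^x(m-N(t))\,dt.\tag{8}$$
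The remainder $J$ is a form of the process studied by Vervaat [18]. It equals the sum of $|X_{(i)}-\xi|$ over $\min(m,N(\xi))<i\le\max(m,N(\xi))$. In particular, $J(\xi)=O_P(1)$ for fixed $\xi$.

**Lemma 8.** *Let $k_*\le k=k_n\le\sqrt n$. There are constants $a_n=O(\log n)$ such that*
$$L_{n,k}=n\gamma_k+a_n-\sqrt n\,\mathbb G_ns_k+\Xi_n,\qquad\Xi_n=O_P(1).$$
*If $k\to\infty$, then jointly with any finite set of variables $\mathbb G_ng$, $g\in L^2(P)$,*
$$\big(\Xi_n,\ \mathbb G_n(k^2e_k)\big)\overset d\to\Big(\sum_{j\ge1}\tfrac2j(Z_j^2-1),\ \sqrt{C_*}Z_0\Big).$$
*Here $Z_j=\mathbb Gp_j$ for $j\ge1$, where $\mathbb G$ is the Gaussian limit of $\mathbb G_n$, and $Z_0$ is a standard normal variable independent of $\mathbb G$.*

*Proof.* Integrate (8) against $\omega$. Replacing $m$ by $nb$ causes a deterministic error of at most $\int\xi\,d\omega=O(\log k)$. It remains to study $\int J\,d\omega$.

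Put $M=nb(1-b)$, and call $\xi$ *central* if $M\ge(\log n)^{12}$. Since $k\le\sqrt n$, all non-central cut points lie in the left tail when $n$ is large.

*Non-central points.* W.h.p. $J(\xi)=0$ for all $\xi$ with $nb<1/\log n$. The remaining non-central points satisfy $1/\xi=2\log n+O(\log\log n)$. By Lemma 7, their $\omega$-mass is $O(\log n\log\log n)$.

W.h.p. the observations entering their remainders are all below $1/\log n$. By (5), we then have $J(\xi)\le2(\log n)^{-2}\tilde J(\xi)$, where $U_i=F(X_i)$ and
$$\tilde J(\xi)=\sum_{i\le m}\log(U_{(i)}/b)+\sum_i\big(\log(b/U_i)\big)_+\ge0.$$
Since $E\log U_{(i)}=-\sum_{j=i}^n1/j$,
$$E\tilde J(\xi)=nb-m-m\sum_{j=m+1}^n\frac1j-m\log b\le2.$$
So these points contribute $O_P(\log\log n/\log n)$.

*Central points.* Bernstein's inequality and a union bound show that, w.h.p., every interval $I$ contains
$$nP(I)+O\big(\sqrt{nP(I)\log n}+\log n\big)$$
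observations. Put $\bar N(\xi)=(N(\xi)-nb)/\sqrt M$ and $z=n(F(x)-b)$. On this event $\bar N=O(\sqrt{\log n})$, and for $|z|\le\sqrt M\log n$,
$$m-N(x)=-\sqrt M\bar N(\xi)-z+O(M^{1/4}\log n),\qquad\frac{f(x)}{f(\xi)}=1+O\Big(\frac{|z|}M\Big).$$
The monotone integrand in (8) changes sign in this range. Hence, uniformly over central points,
$$J(\xi)=\frac{b(1-b)}{f(\xi)}\Big(\tfrac12\bar N(\xi)^2+O(1/\log n)\Big).$$

Let $\nu$ be the restriction of $f^{-1}F(1-F)\,\omega$ to the central points. By (5) and Lemma 7,
$$\nu\{l\le1/\xi<l+1\}\le C/l\quad(l\ge1),\qquad\nu[x,\infty)\le C/x\quad(x\ge1).$$
Its total mass is therefore $O(\log\log n)$. After absorbing half this mass into $a_n$, we obtain
$$\Xi_n=\tfrac12\int(\bar N^2-1)\,d\nu+o_P(1).$$

The part of this integral over $\xi>T$ has $L^1$-norm $O(1/T)$. For central $\xi\le\xi'\le1$, with $b'=F(\xi')$, the fourth moment formula for i.i.d. sums gives
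$$\operatorname{Cov}\big(\bar N(\xi)^2,\bar N(\xi')^2\big)\le\frac{2b}{b'}+\frac1{nb'(1-b')}\le\frac{4b}{b'}\le4e^{-(1/\xi-1/\xi')/2}.$$
Thus the part over $\xi<1/T$ is centred and has variance $O(1/T)$. This proves tightness.

*The limit.* If $k\to\infty$, the part over $[1/T,T]$ converges to the centred version of
$$\int_{1/T}^T\frac{(\mathbb G1_{(0,x]})^2}{x^3f(x)}\,dx.$$
Let $z=x^{-1/2}$, and let $\phi$ be the standard normal density. Then $|dx|/(x^3f)=2\,dz/\phi(z)$ and
$$\mathbb G1_{(0,x]}=2\phi(z)\sum_{j\ge1}Z_j\frac{He_{2j-1}(z)}{\sqrt{(2j)!}}.$$
By Hermite orthogonality, the matrix of this quadratic form converges entrywise to $\operatorname{diag}(2/j)$ as $T\to\infty$. The same tail estimates show that the centred Gaussian forms are Cauchy in $L^2$. This identifies the limit of $\Xi_n$.

Joint convergence with $\mathbb G_n(k^2e_k)$, and the independence of $Z_0$, follow from Lemma 7(ii) and the Lindeberg theorem. $\square$

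### A.3. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By (8), $\sqrt n(\hat c-1)=\mathbb G_nh+o_P(1)$. Here $h$ is a linear combination of the $k$ functions $\min\{\max(x,Q(a_j)),Q(b_j)\}$, and $E[Xh'(X)]=1$. Thus $\operatorname{Cov}(h,Y)=-2$, and
$$\operatorname{Var}h=2+Ee^2,\qquad e=h+y-E(h+Y).$$

Each split creates at most one downward jump of $h'$. Away from these $k$ points, $e''\ge2x^{-3}$ in the sense of distributions.

Suppose that $e''\ge a>0$ on an interval $[x_0,x_0+\ell]$. Let $p(x)=(x-x_0)^2(x_0+\ell-x)^2$. Then $\int ep''\ge a\ell^5/30$ and $\int(p'')^2=4\ell^5/5$. By Cauchy–Schwarz,
$$\int e^2\ge a^2\ell^5/720.$$

Partition a compact subinterval of $(0,\infty)$ into $m$ pieces, and refine the partition by the $k$ points above. Let the resulting pieces have lengths $\ell_i$, and let $q_i$ be the infimum of $4x^{-6}$ times the infimum of $f$ on the $i$th piece. By Hölder's inequality,
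$$Ee^2\ge\frac1{720}\sum_iq_i\ell_i^5\ge\frac{\big(\sum_iq_i^{1/5}\ell_i\big)^5}{720(k+m)^4}.$$
Let $k\to\infty$, then refine the initial partition and enlarge the interval. This gives
$$\liminf_k k^4(\tau_k^2-2)\ge\frac1{720}\Big(\int_0^\infty(4x^{-6}f)^{1/5}dx\Big)^5=\frac{4(10\pi)^{5/2}}{720\sqrt{2\pi}}=C_*.$$
For the normalised ensemble (2), $h=-s_k/\gamma_k$ up to an additive constant. Lemma 7 and (7) give the matching upper bound. $\square$

*Proof of Proposition 2.* Multiply the expansion in Lemma 8 by $\overline Y=1+\mathbb G_ny/\sqrt n$. We get
$$nR_{n,k}-n\gamma_k-a_n=\sqrt n\,\mathbb G_ne_k+\Xi_n-(\mathbb G_ny)^2+\sqrt n(\gamma_k-1)\mathbb G_ny+O_P\Big(\frac1{k^2}+\frac{\log n}{\sqrt n}\Big).\tag{9}$$

For (b), the term containing $\gamma_k-1$ vanishes in the limit by (7). Also $(\mathbb G_ny)^2$ converges to $2Z_1^2$, which cancels the first term of the series up to a constant. This proves (3) under the null. By Le Cam's third lemma, a local alternative shifts $Z_j$ by $g_j$ for $j\ge1$ and leaves $Z_0$ unchanged.

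The null limit has a continuous distribution function that is strictly increasing on its support, so the centred critical values converge. Each non-zero $g_j$ with $j\ge2$ strictly increases the limiting rejection probability, by the stochastic ordering of non-central chi-square laws.

For (a), (9) shows that the critical value of $R_{n,k}$ tends to $1$. Let the true quantile function be $Q_1>0$. Lemma 7(i) and the strong law give, almost surely,
$$\liminf_nR_{n,k}\ge\int_0^1\frac{Q_1}{Q^2}\int_0^1\frac1{Q_1}\ge\Big(\int_0^1\frac1Q\Big)^2=1,$$
where infinite integrals are allowed. The last inequality is Cauchy–Schwarz, and is strict unless $Q_1$ is proportional to $Q$. $\square$

### A.4. Proof of Theorem 3(a)

We may pass to subsequences. If $k_n\ge n^{1/4}/C$, then $\sqrt n\delta_n\to0$. The laws of the samples under the null and the alternative then merge in total variation. So assume that $k=k_n=o(n^{1/4})$, in which case $n\delta_n^2=o(\sqrt n/k^2)$.

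After multiplication by a positive constant, each of the two ensembles defining the test has the form
$$W=\sum_iw_iX_{(i)}+n(\beta_1\hat c_{\rm MLE}+\beta_2\hat c_{\rm COV}),\qquad\kappa:=\beta_1^2+\beta_2^2\in\{0,1\}.$$
The sequence $w_i$ changes value at most $2k$ times.

We construct a non-random linear functional $\ell_n$ on $\mathcal V$ such that, for any unit vectors $v_n$ with $\ell_n(v_n)\ge0$,
$$P\big(W(X)\ge0>W(X+\delta_nv_n(X))\big)\to0.\tag{10}$$
Here the deformation is applied to every observation. This proves the theorem: since $d\ge2$, there is a unit vector on which the functionals of both ensembles are non-negative.

**Step 1: linearisation.** Choose $\tau\in(0,1/4)$ so that all functions in $\mathcal V$ are supported in $(Q(2\tau),Q(1-2\tau))$. Put
$$i_0=[n\tau],\qquad i_1=n-i_0,\qquad t_i=\frac i{n+1},\qquad x_i=Q(t_i).$$
The influence function of $\beta_1\hat c_{\rm MLE}+\beta_2\hat c_{\rm COV}$ is, up to a constant,
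$$\psi(x)=-\beta_1y-\tfrac12\beta_2(y-1)(\log y-E\log Y).$$
Let $r_i=w_i+\psi'(x_i)$.

Suppose that an ordered sample $X'$ differs from $X$ only at ranks $i_0<i<i_1$, and by at most $\epsilon=o_P(1)$. Both estimators are smooth functions of three sample averages. Also $\max_{i_0<i<i_1}|X_{(i)}-x_i|=O_P(n^{-1/2})$. Taylor's formula therefore gives
$$W(X')-W(X)=\sum_{i_0<i<i_1}r_i(X'_{(i)}-X_{(i)})+\kappa\,O_P(n\epsilon^2+\sqrt n\epsilon).\tag{11}$$

Define $A_j$, for $i_0<j\le i_1$, by
$$A_i-A_{i+1}=r_iQ'(t_i),\qquad\sum_jA_j=0.$$
Put $\sigma_n=n^{-1}(\sum_jA_j^2)^{1/2}$. We will see that $W$ fluctuates at least on this scale.

**Step 2: a lower bound for $\sigma_n$.** Let $\kappa=1$. The function $\psi$ is analytic and not affine. By compactness of the unit circle, there is a block of at least $n/C$ ranks between $i_0$ and $i_1$ over whose quantile range $|\psi''|\ge1/C$.

Choose $3k$ disjoint runs in this block, of equal even length $\ell\asymp n/k$. The weights $w_i$ are constant on at least $k$ of them. On such a run, starting at $i'$, let $z_i=\sin(2\pi(i-i')/\ell)$. Pairing $i$ with $i+\ell/2$ gives
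$$\Big|\sum z_ir_i\Big|=\Big|\sum z_i\psi'(x_i)\Big|\ge\frac{\ell^2}{Cn}.$$
The sequence $z_i/Q'(t_i)$ vanishes at both ends and has increments $O(1/\ell)$. Summation by parts bounds the left side by $C\ell^{-1/2}(\sum_{\rm run}A_j^2)^{1/2}$. Each such run thus contributes at least $\ell^5/(Cn^2)$ to $\sum A_j^2$, and
$$\sigma_n\ge\kappa\sqrt n/(Ck^2).\tag{12}$$

If $\sigma_n=0$, then $\kappa=0$ and $w_i=0$ for $i_0<i<i_1$, so (10) holds with $\ell_n=0$. From now on assume $\sigma_n>0$. By (12), $\kappa=o(\sigma_n)$.

**Step 3: a summation estimate.** Let $U_{(i)}=F(X_{(i)})$ and $D_j=U_{(j)}-U_{(j-1)}$. Let $U'$ be another ordered sample on the same probability space, with spacings $D_j'$, whose law is contiguous to that of $U$.

Let $\Gamma(t,u,u')$ be smooth on $(0,1)^3$ and zero on the diagonal. Put $\Gamma_j=\Gamma(t_j,U_{(j)},U'_{(j)})$. We claim that
$$\max_{l\le i_1}\Big|\sum_{i_0<j\le l}A_j(\Gamma_j-\Gamma_{j-1})\Big|=O_P(\sigma_n).\tag{13}$$

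The three partial derivatives of $\Gamma$ sum to zero on the diagonal. Both samples are uniformly within $O_P(n^{-1/2})$ of $(t_j)$. Hence, uniformly in $j$,
$$\Gamma_j-\Gamma_{j-1}=q_j\Big(D_j-\frac1{n+1}\Big)+q_j'\Big(D_j'-\frac1{n+1}\Big)+O_P(n^{-1/2})\Big(D_j+D_j'+\frac1n\Big),$$
with bounded non-random $q_j,q_j'$.

Write $D_j=E_j/\sum_{l\le n+1}E_l$, with independent standard exponential variables $E_l$. Kolmogorov's inequality and the bound $\sum|A_j|\le n^{3/2}\sigma_n$ show that the first term contributes $O_P(\sigma_n)$ to (13). They also give $\sum|A_j|D_j=O_P(\sqrt n\sigma_n)$, by Markov's inequality. Contiguity transfers both estimates to $D'$. This proves (13).

**Step 4: the effect of the alternative.** Define
$$\ell_n(v)=\sum_{i_0<i<i_1}r_iv(x_i).$$
Apply (13) to $\Gamma=(v(Q(u))-v(Q(t)))/Q'(t)$, for $v$ in a basis of $\mathcal V$. W.h.p. $\Gamma_{i_0}=\Gamma_{i_1}=0$. Summation by parts then gives
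$$\sum_{i_0<i<i_1}r_iv(X_{(i)})=\ell_n(v)+O_P(\sigma_n),$$
uniformly over unit vectors $v$.

For small $\delta_n$ the deformation preserves order, and w.h.p. it moves only ranks between $i_0$ and $i_1$. By (11) and (12),
$$W(X+\delta_nv_n(X))-W(X)=\delta_n\ell_n(v_n)+o_P(\sigma_n).\tag{14}$$

**Step 5: anti-concentration.** It remains to show that
$$P(|W|\le\epsilon_n\sigma_n)\to0\quad\text{whenever }\epsilon_n\to0.\tag{15}$$
We use the perturbation idea of Chatterjee [4].

Let $\theta_j=A_j/(n\sigma_n)$, so that $\sum\theta_j=0$ and $\sum\theta_j^2=1$. For $t\in[0,1]$, replace the spacings with $i_0<j\le i_1$ by
$$D_j^t=D_je^{t\theta_j}\,\frac{\sum_lD_l}{\sum_lD_le^{t\theta_l}},$$
where the sums run over the same indices. Keep all other spacings. Call the resulting ordered samples $U^t$ and $X^t=Q(U^t)$, and let $P_t$ be the law of $X^t$.

The normalised spacings in this block are independent of the other spacings and of the block total. They can be written as normalised exponential variables, and the perturbation multiplies these variables by $e^{t\theta_j}$. Both Kullback–Leibler divergences between $P_0$ and $P_t$ are therefore at most $\sum\theta_j^2=1$. Hence the laws are mutually contiguous, and for every event $B$,
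$$P_0(B)\log\big(1/P_t(B)\big)\le1+\log2.\tag{16}$$

Fix $t$, and put $\Delta_j=U^t_{(j)}-U_{(j)}$. We have $|D_j^t-D_j|\le CD_j(|\theta_j|+O_P(n^{-1/2}))$, so
$$\sum|D_j^t-D_j|=O_P(n^{-1/2}),\qquad\sum|A_j|\,|D_j^t-D_j|=O_P(\sigma_n).\tag{17}$$
In Step 3, take $U'=U^t$ and
$$\Gamma(s,u,u')=\frac{Q(u')-Q(u)}{(u'-u)Q'(s)}-1.$$
Summation by parts gives
$$\sum r_i(X^t_{(i)}-X_{(i)})=\sum A_j(D_j^t-D_j)(1+\Gamma_j)+\sum A_j(\Gamma_j-\Gamma_{j-1})\Delta_{j-1}.$$
Here $\max|\Gamma_j|=O_P(n^{-1/2})$. By (17), the sequence $\Delta$ has total variation $O_P(n^{-1/2})$. Abel summation and (13) thus bound the last sum by $O_P(\sigma_n/\sqrt n)$. With (11), we obtain
$$W(X^t)-W(X)=\sigma_n\big(\eta(t)-\eta(0)+o_P(1)\big),\qquad\eta(t)=n\sum\theta_jD_j^t.\tag{18}$$

Since $\sum\theta_j=0$, we have $\sum\theta_jD_j=O_P(1/n)$. Also $\sum\theta_j^2D_j=O_P(1/n)$. Hence $\sum\theta_jD_j^t=O_P(1/n)$ uniformly in $t$, and
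$$\eta'(t)=n\sum\theta_j^2D_j^t-\frac{n(\sum\theta_jD_j^t)^2}{\sum D_j}\ge e^{-2}\,n\sum\theta_j^2D_j-o_P(1).$$
By Jensen's inequality, $E(n\sum\theta_j^2D_j)^{-1/2}\le E(nD_1)^{-1/2}\le C$. So $\inf_t\eta'(t)$ is bounded away from zero in probability.

Fix $m$, and let $B=\{|W|\le\epsilon_n\sigma_n\}$. By (18), w.h.p. at most one of the samples $X^{1/m},X^{2/m},\dots,X^1$ lies in $B$. Thus $P_t(B)\le1/m+o(1)$ for one of these values of $t$. By (16),
$$\limsup_nP_0(B)\le(1+\log2)/\log m.$$
Letting $m\to\infty$ proves (15). Together, (14) and (15) give (10). $\square$

### A.5. Proofs of Theorem 3(b) and Corollary 4

*Proof of Theorem 3(b).* Let $k_0=k_*+d+1$ and $k=\min(k_n-d-1,[n^{1/4}])$. Let $\mathcal V'$ be spanned by $\mathcal V$ and the function $x\mapsto x$.

The functionals $v\mapsto E[v(X)1_{\{X\le\zeta\}}]$ separate the points of $\mathcal V'$. Choose $\zeta_0,\dots,\zeta_d$ for which they form a basis of its dual. For $v\in\mathcal V'$,
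$$E[e_k'v]=-E[e_k(vf)'/f]=O(k^{-2}).$$
We can therefore add to $\omega$ signed masses of size $O(k^{-2})$ at the points $\zeta_i$, so that the modified function $s$ satisfies
$$-E[s'v]=E[Y^2v]\qquad(v\in\mathcal V').\tag{19}$$

Let $L$ and $R=L\overline Y/n$ be the modified statistics. They use at most $k_n$ splits. Taking $v(x)=x$ in (19) shows that $\gamma_k$ is replaced by $1$. By (8), Lemma 8 and (9), we have $L/n=1+O_P(n^{-1/2})$. Moreover, $R$ lies within
$$O_P(n^{-1}+n^{-1/2}k^{-2})=O_P(\rho_n^2)$$
of its null $(1-\alpha)$-quantile. We reject above that quantile.

Now deform the sample by $\delta v$, where $v\in\mathcal V$ and $\|v\|=1$. The change in $L$ is
$$\delta\int\sum_{i\le[nF(\xi)]}v(X_{(i)})\,\omega(d\xi).$$
For a sufficiently small fixed $\xi_0$, w.h.p. the integrand vanishes on $(0,\xi_0]$. On the remaining range, $|\omega|$ has bounded mass. There the integrand equals $nE[v1_{\{X\le\xi\}}]+O_P(\sqrt n)$, uniformly in $\xi$ and $v$. By (19), the changes in $L/n$ and $\overline Y$ are respectively
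$$\delta E[Y^2v]+O_P(\delta/\sqrt n),\qquad-\delta E[Y^2v]+\delta^2E[Y^3v^2]+O_P(\delta/\sqrt n+\delta^3).$$
So $R$ changes by
$$\delta^2\big(E[Y^3v^2]-(E[Y^2v])^2\big)+O_P(\delta/\sqrt n+\delta^3).$$
Since $EY=1$ and $v$ is not proportional to $x$, the coefficient of $\delta^2$ is positive by Cauchy–Schwarz. It is bounded away from zero on the unit sphere of $\mathcal V$. When $\delta_n\to0$ and $\delta_n/\rho_n\to\infty$, this term dominates both the error and $\rho_n^2$. $\square$

*Proof of Corollary 4.* If the lower limit is positive, apply Proposition 2(b) with $[\lambda n^{1/4}]$ splits for a small $\lambda>0$.

Otherwise, apply Theorem 3(a) with $\delta_n=n^{-1/2}$ along a subsequence on which $k_n=o(n^{1/4})$. Along a further subsequence, the unfavourable unit vectors $v_n$ converge to some $v$. The resulting local alternative has score $-(vf)'/f$. This score is non-zero and compactly supported, so it lies outside the span of the scale and location scores. The lower limit of the power against it is at most $\alpha$. $\square$

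### A.6. Proof of Theorem 5

Normalise each statistic as $W=\sum w_iX_{(i)}+\beta n\tilde c$, with $\kappa=|\beta|\in\{0,1\}$. Use the notation of A.4 with $\psi=\beta\tilde\psi$.

All perturbations used there are now contiguous and of size $O_P(n^{-1/2})$. By (4), formula (11) holds for them with error $\kappa\,O_P(1)$. Steps 3–5 therefore prove (10) if $\kappa=0$ or $\sigma_n\to\infty$.

After passing to a subsequence, the remaining case is $\kappa=1$ with $\sigma_n$ bounded. The error in (14) is then $O_P(1)$. By (4), it suffices to prove that, for each fixed $M$,
$$P(|W^\circ|\le M)\to0,\qquad W^\circ=\text{const}_n+\sum w_iX_{(i)}+\sum\tilde\psi(X_i),\tag{20}$$
for arbitrary weights and constants. We perturb the left tail with random signs, as in the mixture method of Ingster [9, 10].

Fix $m$ and a non-zero $\phi\in C_c^\infty(0,1)$. For $l=1,\dots,m$, put
$$N_l=nP(Y>\log n+l),\qquad v_l(x)=N_l^{-1/2}x^2\phi(y-\log n-l).$$
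Then $N_l=n^{1/2+o(1)}$, the supports of the $v_l$ are disjoint, and $\sup|v_l'|\to0$. With independent fair signs $\epsilon_l$ and $t\in[0,1]$, define
$$X_i^t=X_i+tm^{-1/4}\sum_l\epsilon_lv_l(X_i).$$
Let $P_t$ now denote the law of this sample, averaged over the signs.

*The likelihood ratio.* Given the signs, the likelihood ratio of one observation on the $l$th support is
$$1+tm^{-1/4}\epsilon_lN_l^{-1/2}\big((\phi'-\phi/2)(y-\log n-l)+o(1)\big).$$
The conditional density of $Y-\log n-l$, given that it is positive, converges to $\frac12e^{-s/2}$. The usual second-order expansion of the log-likelihood gives
$$\frac{dP_t}{dP_0}\overset d\to\Lambda=\prod_{l\le m}e^{-a^2/2}\cosh(aZ_l).$$
Here the $Z_l$ are independent standard normal variables, and $0\le a\le Cm^{-1/4}$ with $C$ depending only on $\phi$.

Since $\log\cosh z\ge z^2/2-z^4/12$, we have $E(-\log\Lambda)\le ma^4/4\le C$. Also $E(\log\Lambda)_+\le E\Lambda=1$. Hence, for any events $B$ and any $\epsilon\in(0,1)$,
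$$P_0(B)\le\frac{P_t(B)}\epsilon+\frac C{\log(1/\epsilon)}+o(1),\tag{21}$$
with $C$ independent of $m$.

*Convexity.* The perturbation preserves order, so $\sum w_iX^t_{(i)}$ is affine in $t$. Moreover, $\tilde\psi''(x)=\frac32y^4-5y^3$. By the law of large numbers on each support, uniformly in $t$,
$$\frac{d^2}{dt^2}W^\circ(X^t)\overset P\to\frac34\sqrt m\int_0^1\phi(s)^2e^{-s/2}\,ds.$$

Fix an integer $p$, and choose $m$ so that this limit exceeds $4Mp^2$. Then w.h.p. at most two of the values $W^\circ(X^{1/p}),\dots,W^\circ(X^1)$ lie in $[-M,M]$. So $P_t(|W^\circ|\le M)\le2/p+o(1)$ for one of these values of $t$.

Insert this in (21), let $p\to\infty$, and then let $\epsilon\to0$. This proves (20). The last assertion of the theorem follows as in Corollary 4. $\square$

### A.7. Proof of Theorem 6

Under a local alternative with score $g$, the quantile process converges on compact subintervals of $(0,1)$ to its null limit plus
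$$\dot Q(t)=-Q'(t)\int_0^tg(Q(s))\,ds.$$
By the delta method, $\sqrt n(\hat u_I-u_I)$ converges to $Z_I+\dot u_I$. Here $Z_I$ is centred Gaussian, and $\dot u_I$ is the derivative of $u_I$ in the direction $\dot Q$. If $\Pi_I$ is the orthogonal projection onto $u_I^\perp$, then jointly for finitely many $I$,
$$nH_I\overset d\to\frac{|\Pi_I(Z_I+\dot u_I)|^2}{2|u_I|}.$$

By tightness, we can choose $M_j\ge1$ with $\sup_nP(nH_{I_j}>M_j)\le2^{-j}$. Set $\varepsilon_j=2^{-j}/M_j$. For every $n$, the terms with $j>l$ then sum to at most $2^{-l}$, with null probability at least $1-2^{-l}$.

Consequently, $C_n^*$ converges under the null to $\|Z\|^2$, where $Z$ is a centred Gaussian element of $\ell^2$. By Le Cam's third lemma, its limit under the alternative is $\|Z+z\|^2$. The vector $z$ lies in the Cameron–Martin space of $Z$, and its blocks are positive multiples of $\Pi_{I_j}\dot u_{I_j}$. If $z\ne0$, diagonalising the covariance of $Z$ and comparing non-central with central chi-square laws shows that the limiting power exceeds $\alpha$.

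Suppose that $z=0$. Then $\dot u_I=\lambda_Iu_I$ for every rational interval $I$. Since $|u_I|$ is the conditional standard deviation on $I$, the first two coordinates give $\lambda_{I'}=\lambda_{I''}=\lambda_I$.

The third coordinate, applied to all dyadic subintervals of $I$, now shows that every non-constant Haar coefficient of $\dot Q-\lambda_IQ$ on $I$ vanishes. So $\dot Q$ is an affine function of $Q$ on every $I$, and hence on $(0,1)$. This means that $g$ is a combination of the location and scale scores. The test is therefore locally omnibus.

Finally, take a fixed distribution with quantile function $Q_1$. Each $H_I$ converges to its population value. If all these values vanish, each population vector is a non-negative multiple of $u_I$. The same Haar argument then gives $Q_1=\mu+cQ$ with $c\ge0$.

So for a non-degenerate distribution outside $Lv(\mu,c)$, some $H_{I_j}$ has a positive limit. All other terms are non-negative and the denominator is bounded in probability, so $C_n^*\to\infty$. The critical values stay bounded, which proves consistency. $\square$
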